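# Minimum-norm scheduling of splittable jobs on unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa et al. gave a $(1+\phi+\varepsilon)$-approximation algorithm, where $\phi$ is the golden ratio, for minimizing the makespan of splittable jobs with setup times on unrelated machines. We obtain the same factor for the whole load profile. For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm outputs a list of schedules with the following property. For any schedule, some member of the list is within a factor $1+\phi+\varepsilon$ of it in the sum of the $k$ largest loads, for all $k$ at once, and also in a given nonnegative setup and processing cost. This yields a $(1+\phi+\varepsilon)$-approximation for every monotone symmetric norm given by a value oracle. For the makespan alone the factor is unchanged, and it is best possible for our relaxation. The main tool is a new rounding algorithm that increases any given nonnegative linear cost by at most the same factor as the loads. It also handles machine-dependent deadlines and convex piecewise linear penalties, when loads and costs are scaled down by $1+\phi+\varepsilon$.

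**Mathematics Subject Classification** Primary 90B35 · 68W25; Secondary 90C10

## 1 Introduction

The makespan records only the busiest machine of a schedule. Many other objectives, such as the $p$-norms or the total load of the $k$ busiest machines, depend on the entire vector of loads. In this paper we study such objectives when jobs can be split at the price of additional setups.

We use the model of Correa et al. [7]. There is a set $M$ of $m$ machines and a set $J$ of jobs. Processing a fraction $x>0$ of job $j$ on machine $i$ takes time and incurs cost
$$\tau_{ij}(x)=s_{ij}+p_{ij}x,\qquad \kappa_{ij}(x)=s'_{ij}+p'_{ij}x,$$
where all coefficients are nonnegative integers. The costs are optional; in [7] they are zero. Some pairs $ij$ may be forbidden, as long as every job has an allowed machine. A *schedule* is a vector $x\in[0,1]^{M\times J}$, zero on forbidden pairs, with $\sum_i x_{ij}=1$ for all $j$. Its *loads* and its *cost* are
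$$\Lambda_i(x)=\sum_{j:x_{ij}>0}\tau_{ij}(x_{ij}),\qquad \operatorname{cost}(x)=\sum_{ij:x_{ij}>0}\kappa_{ij}(x_{ij}).$$
We want to minimize $f(\Lambda(x))$ for a norm $f$ that is *monotone* on nonnegative vectors and *symmetric* under permutations of the coordinates. The maximum norm gives the problem $R|\text{split,setup}|C_{\max}$.

Write $\operatorname{Top}_k(u)$ for the sum of the $k$ largest entries of $u$. We use the classical dominance theorem [8] (see also [4, 11]): if $u,u'\ge0$ and $\operatorname{Top}_k(u)\le\operatorname{Top}_k(u')$ for all $k$, then $f(u)\le f(u')$ for every monotone symmetric norm $f$.

**Related work** For unsplit jobs, Lenstra, Shmoys and Tardos [15] approximate the makespan within a factor 2, and Shmoys and Tardos [16] do so while preserving assignment costs. Azar, Panigrahi and Vardi [2] recently showed that no smaller constant is possible under the Almost-Exponential Time Hypothesis. This bound carries over to our setting by taking $p_{ij}=0$. The $p$-norms are treated in [1, 9, 14]. For arbitrary monotone symmetric norms, Chakrabarty and Swamy obtained the factors $38+\varepsilon$ [4] and $4+\varepsilon$ [5]. Ibrahimpur and Swamy [13] then reached $2+\varepsilon$, essentially matching the makespan guarantee.

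For splittable jobs, the closest result is the $(1+\phi+\varepsilon)$-approximation for the makespan by Correa et al. [7, Theorem 3], where $\phi=(1+\sqrt5)/2$. They also show that their relaxation [LST$_{\text{strong}}$] has integrality gap $1+\phi$, and that beating the factor $e/(e-1)$ is NP-hard. Their approach has been developed further for the makespan of malleable jobs [6, 10]. We are not aware of an earlier constant-factor approximation for general symmetric norms in the model of [7].

**Our contribution** We strengthen the theorem of Correa et al. from the largest load to all partial sums of the sorted loads. For fixed $\varepsilon>0$ we compute in polynomial time a list of schedules such that, for every schedule $x^*$, some $x$ in the list satisfies
$$\operatorname{Top}_k(\Lambda(x))\le(1+\phi+\varepsilon)\operatorname{Top}_k(\Lambda(x^*))\ \text{ for all }k,\qquad \operatorname{cost}(x)\le(1+\phi+\varepsilon)\operatorname{cost}(x^*). \tag{1}$$
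The case $k=1$ is the approximation guarantee of [7]. The list does not depend on the norm. We do not lower the constant for the makespan and, unlike [7], we may place several split jobs on one machine.

The rounding of [7] is not suited to this purpose. There, each job either moves entirely to one distinguished machine or gives that machine up. In the second case it may pay a long setup that carries almost no weight in the LP. The makespan tolerates one such setup on every machine, but other norms do not.

In Sect. 2 we therefore round differently. We scale the LP solution by about $\phi^2$ and subtract a total of about $1/\phi$ from the variables of each job. Since $\phi^2-1/\phi=2$, each job is still covered twice, so it can afford to lose one part in a bipartite matching. The same subtraction creates the room that the machines need. In Sect. 3 we combine this rounding with a relaxation for load profiles and prove (1). In Sect. 4 we apply it to deadlines and convex penalties.

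Several ingredients come from earlier work. The slots on machines extend those of Shmoys and Tardos [16], and the loss of one item per job parallels Bezáková and Dani [3]. Dropping a budget constraint once few variables remain is standard in multi-budget rounding [12]. Guessing loads at geometrically spaced ranks and treating them as budgets follows [4, 13]. A water level like that of Lemma 7 appears in the convex programs of Feng, Hu and Li [9].

## 2 A cost-preserving rounding algorithm

Throughout, fix rational numbers $\gamma\in(0,1/10]$ and $d\in[\phi-1,\phi-1+\gamma]$, and set
$$g=1+\gamma,\qquad \alpha=(2+d)g .$$
Then $d(1+d)\ge1$, $\alpha<3$, and $\alpha\le1+\phi+4\gamma$. We write $z^+=\max\{z,0\}$.

A *piece* is a triple $e=(i,j,v_e)$, where $ij$ is an allowed pair and $v_e\in(0,1]$. Its *length* is $\ell_e=\tau_{ij}(v_e)$ and its *cost* is $c_e=\kappa_{ij}(v_e)$. We view a finite set $E$ of pieces as the edge set of a bipartite multigraph on $M\cup J$. The pieces at machine $i$ and at job $j$ are denoted by $E_i$ and $E_j$.

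**Definition 1** A *fractional schedule* is a vector $y\ge0$ on $E$ with $\sum_{e\in E_j}v_ey_e=1$ for all $j$. A *cover* is a vector $\mu\in(\{0\}\cup[1,\infty))^E$ with $\sum_{e\in E_j}v_e\mu_e\ge1$ for all $j$.

A cover gives a schedule. Assign to each pair $ij$ the sum of $v_e\mu_e$ over its pieces, and then scale the fractions of each job down to total 1. Every piece that is used has $\mu_e\ge1$ and thus pays for a full setup. Hence this schedule $x$ satisfies
$$\Lambda_i(x)\le\sum_{e\in E_i}\ell_e\mu_e,\qquad \operatorname{cost}(x)\le c\cdot\mu. \tag{2}$$

The input of this section consists of a fractional schedule $y$, nonnegative vectors $c^0,\dots,c^R$ on $E$, and *sizes* $a\in[0,1]^E$, all rational, such that
$$\sum_{e\in E_i}a_ey_e\le1\ \text{ for all }i\in M,\qquad \max\{a_e,v_e\}=1\ \text{ for all }e\in E. \tag{3}$$
Every fractional schedule satisfying (3) lies in $[0,1]^E$. We seek a cover of total size at most $\alpha$ on each machine, with $c^r\cdot\mu$ not much larger than $\alpha\,c^r\cdot y$.

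We shall twice move a point through a unit cube in a sequence of steps. Each step specifies a nonempty set $F$ of coordinates and a linear space of directions supported on $F$. Call a nonzero direction $\delta$ in that space *safe* if $c^0\cdot\delta\le0$ and $c^r\cdot\delta=0$ whenever $1\le r<\gamma|F|/4$.

**Lemma 1** *A safe direction exists if the space has dimension at least $\gamma|F|/4$. Suppose that all steps follow safe directions and stay in the cube, and that the sets $F$ only shrink. Then the value of $c^0$ does not increase, and for $r\ge1$ the value of $c^r$ increases in total by at most $(4r/\gamma)\|c^r\|_\infty$.*

*Proof* Fewer than $\gamma|F|/4$ equations are imposed, so they have a nonzero solution, whose sign we may choose. The value of $c^r$ is constant until $|F|\le4r/\gamma$. From then on, only the coordinates in that set change, each by at most 1 overall. □

**Construction of the demands** We first make the support of $y$ sparse.

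**Lemma 2** *In polynomial time we can find a fractional schedule $y'$ satisfying (3), with support $E'\subseteq E$, and a vector $\lambda\in[0,1]^{E'}$ such that*
$$\sum_{e\in E'_j}\lambda_e\le g\ \text{ for all }j\in J,\qquad \sum_{e\in E'_i}(1-\lambda_e)\le g\ \text{ for all }i\in M. \tag{4}$$
*Moreover, $c^0\cdot y'\le c^0\cdot y$, and $c^r\cdot y'\le c^r\cdot y+(4r/\gamma)\|c^r\|_\infty$ for $r\ge1$.*

*Proof* For $S\subseteq E$ let $V(S)$ be its set of endpoints, and put $\operatorname{ex}(S)=|S|-g|V(S)|$. This function is supermodular and can be maximized by a minimum cut computation. We maintain a set $F$, initially the support of $y$, such that
$$\operatorname{ex}(S)\le\operatorname{ex}(S\cap F)\quad\text{for every }S\subseteq\operatorname{supp}(y). \tag{5}$$

Each iteration first replaces $F$ by a set $F'\subseteq F\cap\operatorname{supp}(y)$ that maximizes $\operatorname{ex}$. For $S\subseteq F\cap\operatorname{supp}(y)$ we have
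$$\operatorname{ex}(S)\le\operatorname{ex}(S\cap F')+\operatorname{ex}(S\cup F')-\operatorname{ex}(F')\le\operatorname{ex}(S\cap F'),$$
so (5) is preserved. If now $\operatorname{ex}(F)=0$, we stop.

Otherwise $|V(F)|<|F|/g$. Consider the directions supported on $F$ that preserve all sums $\sum_{E_j}v_ey_e$ and $\sum_{E_i}a_ey_e$. They form a space of dimension at least $|F|-|V(F)|>\gamma|F|/g\ge\gamma|F|/4$. Take a safe direction. It has a negative coordinate because all $v_e$ are positive, and we follow it until a coordinate of $y$ vanishes. There are at most $|E|$ such steps, and Lemma 1 gives the cost bounds.

When we stop, (5) and the choice of $F$ give $|S|\le g|V(S)|$ for every subset $S$ of the support. By the max-flow min-cut theorem, each edge of the support can then split one unit between its endpoints so that no vertex receives more than $g$. Let $\lambda_e$ be the part sent to the job. □

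From now on we discard the pieces outside $E'$. Define the *demand* of a piece by
$$w_e=\begin{cases}(\alpha y'_e-d\lambda_e)^+&\text{if }v_e<1,\\ \min\{1,(\alpha y'_e-d\lambda_e)^+\}&\text{if }v_e=1.\end{cases}$$
Thus $w\le\alpha y'$, and in particular $\sum_{E_i}a_ew_e\le\alpha$ for every machine. By (3), $w_e>1$ implies $a_e=1$. The next lemma is where the golden ratio enters.

**Lemma 3**

(a) *Every job $j$ has a piece with $v_e=w_e=1$, or satisfies $\sum_{e\in E_j}v_ew_e\ge2g$.*

(b) *Every machine $i$ satisfies $\sum_{e\in E_i}a_ew_e\le\alpha-1$ or $\sum_{e\in E_i:w_e>0}a_e\le\alpha$.*

*Proof* (a) If there is no such piece, then $w_e\ge\alpha y'_e-d\lambda_e$ on all of $E_j$. By (4) and $v_e\le1$, the sum is at least $\alpha-dg=2g$.

(b) Let $P=\{e\in E_i:w_e>0\}$ and suppose that $\sum_Pa_e>\alpha$. By (4) and $a_e\le1$,
$$\sum_{P}a_e\lambda_e=\sum_Pa_e-\sum_Pa_e(1-\lambda_e)>\alpha-g=(1+d)g.$$
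On $P$ we have $w_e\le\alpha y'_e-d\lambda_e$. Hence $\sum_Pa_ew_e\le\alpha-d(1+d)g\le\alpha-1$. □

**Construction of the slots** We split each demand into a guaranteed part $b_e$ and a number of offers. An *offer* $o$ consists of a piece $e(o)$, an *amount* $\rho_o\in[0,1]$ and a *weight* $z_o\ge0$. Accepting a set $X$ of offers produces the vector
$$\mu^X_e=b_e+\sum_{o\in X:\,e(o)=e}\rho_o .$$

**Lemma 4** *In polynomial time we can construct numbers $b_e$ and a set of offers, partitioned into slots of total weight at most 1 each, such that:*

(i) *if $w_e\ge1$ then $b_e\ge1$; otherwise $b_e=0$ and all offers for $e$ have amount 1;*

(ii) *$b_e+\sum_{o:e(o)=e}\rho_oz_o=w_e$ for every piece $e$;*

(iii) *if $X$ has at most one offer in each slot, then $\sum_{e\in E_i}a_e\mu^X_e\le\alpha$ for all $i$.*

*Proof* Fix a machine $i$. Let $A=\{e\in E_i:w_e\ge1\}$ and $B=\{e\in E_i:0<w_e<1\}$, and put $b_e=0$ outside $A$. We follow the two cases of Lemma 3(b).

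Suppose first that $\sum_{E_i}a_ew_e\le\alpha-1$. Set $b_e=w_e$ on $A$. For each $e\in B$ create an offer of amount 1 and weight $w_e$. Fill slots to weight 1 with these offers, in order of nonincreasing $a_e$, splitting the weight of an offer between two copies when needed.

An offer accepted in the first slot has size at most 1. An offer accepted in a later slot has size at most the weighted average size in the preceding, full, slot. So the total size is at most $\sum_Aa_ew_e+1+\sum_Ba_ew_e\le\alpha$.

In the remaining case, $\sigma=\alpha-\sum_{A\cup B}a_e$ is nonnegative. Put $D=\sigma+\sum_Ba_e(1-w_e)$. Since $w_e>1$ implies $a_e=1$,
$$\sum_A(w_e-1)=\sum_Aa_e(w_e-1)=\sum_{A\cup B}a_ew_e-\sum_{A\cup B}a_e+\sum_Ba_e(1-w_e)\le D.$$
We can therefore write $w_e-1=\theta_eD$ for $e\in A$, with $\theta_e\ge0$ and $\sum_A\theta_e\le1$. Set $b_e=1+\theta_e\sigma$ on $A$. For every $e'\in B$ create one slot, containing:

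- an offer for $e'$ of amount 1 and weight $w_{e'}$;
- for each $e\in A$, an offer for $e$ of amount $a_{e'}$ and weight $\theta_e(1-w_{e'})$.

In other words, the room reserved for $e'$ is offered to the pieces of $A$ when $e'$ does not use it. The slot has weight at most 1, and (i) and (ii) hold by construction. The guaranteed parts have total size at most $\sum_Aa_e+\sigma$, and the slot of $e'$ adds at most $a_{e'}$. The sum is at most $\alpha$. □

**Construction of the buckets** The *value* of an offer is $v_{e(o)}\rho_o\le1$. For each job, sort its offers by nonincreasing value and fill *buckets* of weight exactly $g$ in this order. When the weight of an offer has to be split, both copies stay in the original slot. If the last bucket is incomplete, discard it together with its offers.

**Lemma 5** *If $X$ contains an offer from every bucket, then $\mu^X$ is a cover.*

*Proof* By Lemma 4(i), each $\mu^X_e$ is zero or at least 1, and a job having a piece with $v_e=w_e=1$ is covered.

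For any other job $j$, let $I_0=\sum_{E_j}v_eb_e$. Let $I_k$ be the sum of weight times value over its $k$-th bucket, including the discarded one. Lemmas 3(a) and 4(ii) give $\sum_{k\ge0}I_k\ge2g$. Also $I_1\le g$, and the offer accepted from a complete bucket $k$ has value at least $I_{k+1}/g$. Therefore
$$\sum_{e\in E_j}v_e\mu^X_e\ge I_0+\frac1g\sum_{k\ge2}I_k\ge\frac{2g-g}{g}=1.\qquad\square$$

It remains to match buckets to slots. Give offer $o$ the costs $\hat c^r_o=c^r_{e(o)}\rho_o$, so that $\|\hat c^r\|_\infty\le\|c^r\|_\infty$. Below, $z$ is restricted to the offers that were not discarded.

**Lemma 6** *In polynomial time we can find a set $X$ with exactly one offer in each bucket and at most one in each slot, such that $\hat c^0(X)\le\hat c^0\cdot z$ and $\hat c^r(X)\le\hat c^r\cdot z+(4r/\gamma)\|c^r\|_\infty$ for $r\ge1$.*

*Proof* Start from $\xi=z/g$. It sums to 1 on each bucket and to at most $1/g$ on each slot. At any time let $F=\{o:0<\xi_o<1\}$, and call a slot *guarded* if at least two of its offers have $\xi_o>0$. While $F\ne\emptyset$, consider the directions supported on $F$ that preserve the sum on every bucket and on every guarded slot. We bound the dimension of this space.

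A bucket that meets $F$ contains at least two elements of $F$, and $\xi$ sums to 1 on them. So the number of such buckets is $n_1=\sum_F\xi_o\le|F|/2$.

Zero coordinates never change, so a guarded slot has been guarded from the start, and its sum is still at most $1/g$. Its positive coordinates thus lie in $F$ and contribute at least $2-1/g$ to $\sum_F(1-\xi_o)=|F|-n_1$. So the number of guarded slots is $n_2\le(|F|-n_1)/(2-1/g)$. The dimension is at least
$$|F|-n_1-n_2\ge(|F|-n_1)\frac{\gamma}{1+2\gamma}\ge\frac{\gamma|F|}4 .$$

Follow a direction that is safe for $\hat c^0,\dots,\hat c^R$ until another coordinate becomes integral, and repeat. In the end $F=\emptyset$, so no slot is guarded, and $\xi$ is the indicator vector of a set $X$ as required. The cost bounds follow from Lemma 1 and $z/g\le z$. □

**Theorem 1** *Given a fractional schedule $y$ and sizes $a$ satisfying (3), and nonnegative vectors $c^0,\dots,c^R$, we can compute in polynomial time a cover $\mu$ such that*
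$$\sum_{e\in E_i}a_e\mu_e\le\alpha\quad\text{for all }i\in M, \tag{6}$$
$$c^0\cdot\mu\le\alpha\,c^0\cdot y,\qquad c^r\cdot\mu\le\alpha\,c^r\cdot y+\frac{16r}{\gamma}\|c^r\|_\infty\quad\text{for }1\le r\le R. \tag{7}$$

*Proof* Take $\mu=\mu^X$ with $X$ from Lemma 6. It is a cover by Lemma 5, and it satisfies (6) by Lemma 4(iii). For every $r\ge0$ we have $c^r\cdot\mu=c^r\cdot b+\hat c^r(X)$, while Lemma 4(ii) gives
$$c^r\cdot b+\hat c^r\cdot z\le c^r\cdot w\le\alpha\,c^r\cdot y'.$$
Now (7) follows from Lemmas 2 and 6, since $4(\alpha+1)\le16$.

In both walks, the directions solve linear systems whose coefficients are taken from data fixed before the walk starts. All numbers therefore keep polynomial encoding length. □

## 3 A $(1+\phi+\varepsilon)$-approximation algorithm for symmetric norms

For $t\ge0$, let $P_{ij}(t)$ be the piece of the pair $ij$ with the largest fraction among those of length at most $t$, if there is one. Either its fraction is 1, or its length is exactly $t$ and is positive. Larger pieces are more efficient:
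$$\tau_{ij}(x)/x\ \text{ and }\ \kappa_{ij}(x)/x\ \text{ are nonincreasing in }x. \tag{8}$$
For a fractional schedule $y$ define
$$L_i(y)=\sum_{e\in E_i}\ell_ey_e,\qquad \Psi_i(y,t)=\max\Big\{L_i(y)-t,\ \sum_{e\in E_i}(\ell_e-t)^+y_e\Big\}.$$
Our relaxations use $\Psi_i(y,t)$ in place of $(\Lambda_i-t)^+$.

To apply Theorem 1 we choose a *level* $h_i\ge0$ for each machine. For a piece $e$ on machine $i$ and $t\ge0$, set
$$a_e=\frac{\ell_e}{\max\{\ell_e,h_i\}},\qquad c^{i,t}_e=(\ell_e-\max\{h_i,t\})^+,$$
with $0/0=0$. The vector $c^{i,t}$ is zero on the pieces of other machines. The level $h_i$ is *admissible* if $\sum_{E_i}a_ey_e\le1$.

**Lemma 7** *For every fractional schedule $y$ and machine $i$, we can compute an admissible level $h_i\le L_i(y)$ such that*
$$(h_i-t)^++c^{i,t}\cdot y\le\Psi_i(y,t)\quad\text{for all }t\ge0. \tag{9}$$

*Proof* The function $G(h)=\sum_{E_i}\min\{\ell_e,h\}y_e$ is continuous, piecewise linear and at most $L_i(y)$. Let $h_i$ be the largest $h\ge0$ with $G(h)\ge h$. Then $h_i=G(h_i)\le L_i(y)$.

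If $h_i>0$, then $\sum_{E_i}a_ey_e=G(h_i)/h_i=1$. If $h_i=0$, then $\sum_{E_i}a_ey_e=G(h)/h<1$ for all small $h>0$. So $h_i$ is admissible.

For $t\ge h_i$, the left side of (9) is the second term of $\Psi_i(y,t)$. For $t<h_i$ it equals $h_i-t+L_i(y)-G(h_i)$, which is the first term. □

**Lemma 8** *Suppose that all levels are admissible for $y$. By changing only pieces of length at most the level of their machine, we can make $y$ satisfy (3), without increasing $c\cdot y$ or changing any $c^{i,t}\cdot y$. Furthermore, every cover $\mu$ satisfying (6) gives a schedule $x$ with*
$$\Lambda_i(x)\le\alpha\max\{h_i,t\}+c^{i,t}\cdot\mu\quad\text{for all }i\in M,\ t\ge0. \tag{10}$$

*Proof* Replace each piece $e=(i,j,v_e)$ with $\ell_e\le h_i$ by $e'=P_{ij}(h_i)$, with weight $y_ev_e/v_{e'}$. The job equations are preserved. Both pieces have length at most $h_i$, so every $c^{i,t}$ vanishes on both, and their sizes are proportional to their lengths. By (8), neither $c\cdot y$ nor $\sum_{E_i}a_ey_e$ increases. Afterwards, a piece with $v_e<1$ has positive length at least $h_i$, so $a_e=1$. This gives (3).

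For $t'=\max\{h_i,t\}$, every piece on $i$ satisfies $\ell_e\le t'a_e+(\ell_e-t')^+$. Indeed, $\ell_e=h_ia_e$ if $\ell_e\le h_i$, and $a_e=1$ otherwise. Now (10) follows from (2) and (6). □

**The relaxation** Let $k_0=\min\{m,\lceil16/\gamma^3\rceil\}$. A *guess* consists of numbers $u_1\ge\dots\ge u_m>0$ and distinct machines $i_1,\dots,i_{k_0}$. It is *valid* for a schedule $x^*$ if this sequence extends to an ordering $i_1,\dots,i_m$ of $M$ with $\Lambda_{i_k}(x^*)\le u_k$ for all $k$.

Given a guess, let $H=\{i_1,\dots,i_{k_0}\}$. Put $U_{i_k}=u_k$ for $k\le k_0$, and $U_i=u_{k_0}$ for $i\notin H$. Let $E$ consist of all existing pieces $P_{ij}(u_k)$ with $u_k\le U_i$, and consider
$$
\begin{aligned}
\text{[NLP]:}\qquad \min\ c\cdot y\quad\text{s.t.}\quad
&\sum_{e\in E_j}v_ey_e=1&&\text{for all }j\in J,\\
&L_i(y)\le U_i&&\text{for all }i\in M,\\
&\sum_{i\notin H}\Psi_i(y,t)\le\sum_{k>k_0}(u_k-t)^+&&\text{for all }t\in\{u_1,\dots,u_m\},\\
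&y\ge0.
\end{aligned}
$$
Each $\Psi_i(\cdot,t)$ is a maximum of two linear functions, so this is a linear program of polynomial size.

**Lemma 9** *If the guess is valid for $x^*$, then* [NLP] *has a solution of cost at most $\operatorname{cost}(x^*)$.*

*Proof* Let $i=i_k$ in the extended ordering, and note that $u_k\le U_i$. If $x^*_{ij}>0$, then $e=P_{ij}(u_k)$ exists and $v_e\ge x^*_{ij}$. Set $y_e=x^*_{ij}/v_e$. The job equations hold. By (8), $c\cdot y\le\operatorname{cost}(x^*)$ and $L_i(y)\le\Lambda_i(x^*)\le u_k$.

The pieces used on $i$ have $\ell_e\le u_k$, so $(\ell_e-t)^+\le\ell_e(u_k-t)^+/u_k$. Hence $\Psi_i(y,t)\le(u_k-t)^+$. Summing over $k>k_0$ gives the remaining constraints. □

**Lemma 10** *From a solution $y$ of* [NLP] *we can compute, in time polynomial in its size and $1/\gamma$, a schedule $x$ with $\operatorname{cost}(x)\le\alpha\,c\cdot y$ and*
$$\operatorname{Top}_k(\Lambda(x))\le(\alpha g+\gamma)\operatorname{Top}_k(u)\quad\text{for all }k.$$

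*Proof* Write $S_k=\operatorname{Top}_k(u)$. For $i\in H$ take $h_i=U_i$. This is admissible, since $L_i(y)$ and all lengths on $i$ are at most $U_i$. For $i\notin H$ take $h_i\le U_i$ from Lemma 7.

Let $R=\lceil\log_gm\rceil$. For $1\le r\le R$ define
$$k_r=\max\{k:S_k\le g^rS_{k_0}\},\qquad t_r=u_{k_r},\qquad c^r=\sum_{i\notin H}c^{i,t_r},$$
and let $c^0=c$. Apply Lemma 8 and then Theorem 1. Let $x$ be the resulting schedule and $\Lambda=\Lambda(x)$. The cost bound follows from (2) and (7).

All pieces on machine $i$ still have length at most $U_i$. So (10) with $t=U_i$ gives
$$\Lambda_i\le\alpha U_i\quad\text{for all }i. \tag{11}$$
This settles all $k\le k_0$. We may thus assume $m>k_0$, and then $k_0\ge16/\gamma^3$.

We have $\|c^r\|_\infty\le u_{k_0}\le S_{k_0}/k_0$, so the additive term in (7) is at most $r\gamma^2S_{k_0}$. Using (10), (7), (9) and the constraints of [NLP], in this order, we get
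$$
\begin{aligned}
\sum_{i\notin H}(\Lambda_i-\alpha t_r)^+
&\le\alpha\sum_{i\notin H}(h_i-t_r)^++c^r\cdot\mu\\
&\le\alpha\sum_{i\notin H}\big((h_i-t_r)^++c^{i,t_r}\cdot y\big)+r\gamma^2S_{k_0}\\
&\le\alpha\sum_{k>k_0}(u_k-t_r)^++r\gamma^2S_{k_0}.
\end{aligned}
$$
By (11), the same sum over $H$ is at most $\alpha\sum_{k\le k_0}(u_k-t_r)^+$. Since $k_rt_r+\sum_k(u_k-t_r)^+=S_{k_r}$, we obtain
$$\operatorname{Top}_{k_r}(\Lambda)\le\alpha k_rt_r+\sum_{i\in M}(\Lambda_i-\alpha t_r)^+\le\alpha S_{k_r}+r\gamma^2S_{k_0}.$$

Now let $k>k_0$, and take the least $r\ge1$ with $S_k\le g^rS_{k_0}$. Then $r\le R$ because $S_m\le mS_{k_0}$, and $k\le k_r$. Moreover $S_k\ge g^{r-1}S_{k_0}\ge r\gamma S_{k_0}$, and $S_{k_r}\le g^rS_{k_0}\le gS_k$. Therefore
$$\operatorname{Top}_k(\Lambda)\le\operatorname{Top}_{k_r}(\Lambda)\le\alpha gS_k+\gamma S_k.\qquad\square$$

**Theorem 2** *Let $\varepsilon\in(0,1]$. On an instance of size $N$, a deterministic algorithm computes in time $N^{O(1/\varepsilon^3)}$ a list of schedules such that, for every schedule $x^*$, some $x$ in the list satisfies (1). In particular, for fixed $\varepsilon$ there is a polynomial time $(1+\phi+\varepsilon)$-approximation algorithm for minimizing any monotone symmetric norm of the loads given by a value oracle.*

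*Proof* Choose $\gamma=1/\lceil20/\varepsilon\rceil$. We describe a small family of guesses. For each of them we solve [NLP] optimally, if it is feasible, and add the schedule of Lemma 10 to the list.

Fix $x^*$, and let $\Lambda^*$ be its load vector and $T^*$ its makespan. Then $T^*\le W$, where $W$ is the sum of $s_{ij}+p_{ij}$ over all allowed pairs.

Suppose first that $T^*\ge\gamma/m$. Let $T$ be the power of $g$ with $T^*\le T<gT^*$, and let $Q=\lceil\log_g(m/\gamma)\rceil$. Sort $\Lambda^*$ nonincreasingly and round each entry up to the set $\{Tg^{-q}:0\le q\le Q\}$, obtaining a vector $\bar u$. The smallest number in that set is at most $\gamma T/m$, so
$$\operatorname{Top}_k(\bar u)\le g\operatorname{Top}_k(\Lambda^*)+\gamma T\le g^2\operatorname{Top}_k(\Lambda^*).$$

Let $k^-$ be the largest integer of the form $\lceil g^q\rceil$, $q\ge0$, that is at most $k$. Put $u_k=\bar u_{k^-}$. Then $u\ge\bar u$, and since $k^-\ge\lceil k/g\rceil$,
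$$\operatorname{Top}_k(u)\le\int_0^k\bar u_{\lceil z/g\rceil}\,dz=g\int_0^{k/g}\bar u_{\lceil z\rceil}\,dz\le g\operatorname{Top}_k(\bar u).$$
Together with the $k_0$ most loaded machines of $x^*$, in order, $u$ is a valid guess. By Lemmas 9 and 10 the corresponding schedule satisfies (1), because $(\alpha g+\gamma)g^3\le1+\phi+20\gamma$.

There are $O(\gamma^{-1}\log(m(W+1)/\gamma))$ choices for $T$. Given $T$, the vector $u$ is determined by a nonincreasing sequence of at most $R+1$ terms from a set of $Q+1$ numbers, where $R=\lceil\log_gm\rceil$. This leaves at most $2^{R+Q+2}=(m/\gamma)^{O(1/\gamma)}$ choices. There are at most $m^{k_0}$ choices for the machines. Enumerating all of these takes time $N^{O(1/\varepsilon^3)}$.

Finally, suppose that $T^*<\gamma/m$. A pair with $s_{ij}+p_{ij}\ge1$ has $\tau_{ij}(x)\ge x$, and hence $x^*_{ij}<\gamma/m$. So at least a fraction $1-\gamma$ of each job is placed on pairs with $s_{ij}=p_{ij}=0$. Assign each job entirely to such a pair with the smallest $\kappa_{ij}(1)$. All loads are then zero, and by (8) the cost is at most $\operatorname{cost}(x^*)/(1-\gamma)$. We add this one schedule to the list whenever it exists.

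For the last claim, return the member of the list with the smallest norm and apply the dominance theorem. □

The same list handles several norms at once. If some schedule meets given budgets for finitely many monotone symmetric norms and for the cost, then one member of the list meets all of them within the factor $1+\phi+\varepsilon$.

The constant in Lemma 10 cannot be lowered below $1+\phi$. Take $u_1=\dots=u_m=C^*$, where $C^*$ exceeds all setup times of allowed pairs. The constraints on $\Psi$ are then redundant, and the substitution $x_{ij}=v_ey_e$ turns [NLP] into [LST$_{\text{strong}}$]. The instances in the proof of [7, Theorem 4] have all such setup times at most 1 and optimal makespan $1+\phi$, while that LP is feasible for values $C^*>1$ arbitrarily close to 1.

## 4 Deadlines and convex penalties

The rounding does not require the objective to treat all machines alike. Suppose that machine $i$ has a rational *deadline* $D_i\ge0$ and a *penalty*
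$$\pi_i(L)=\sum_{t\in T_i}\eta_{it}(L-t)^+,$$
where the finite set $T_i\subset\mathbb Q_+$ and the rational coefficients $\eta_{it}\ge0$ are part of the input. Every convex, nondecreasing, piecewise linear function vanishing at 0 has this form. A machine without a deadline is modeled by $D_i=W$, with $W$ as in the proof of Theorem 2.

Call $t$ a *breakpoint* of $i$ if $t\in T_i\cup\{D_i\}$ and $t\le D_i$. Let $E$ consist of all existing pieces $P_{ij}(t)$ with $t$ a breakpoint of $i$, and consider
$$\text{[PLP]:}\qquad\min\ c\cdot y+\sum_{i\in M}\sum_{t\in T_i}\eta_{it}\Psi_i(y,t)$$
over all fractional schedules $y$ on $E$ with $L_i(y)\le D_i$ for every $i$.

**Lemma 11** *If $\Lambda_i(x^*)\le D_i$ for all $i$, then* [PLP] *has a solution of value at most $\operatorname{cost}(x^*)+\sum_i\pi_i(\Lambda_i(x^*))$.*

*Proof* Consider a pair with $x^*_{ij}>0$, and put $\ell^*_{ij}=\tau_{ij}(x^*_{ij})$. We represent the fraction $x^*_{ij}$ by weighted pieces of $E$ without increasing the length, the cost, or the excess length $(\ell^*_{ij}-t)^+$ over any $t\in T_i$. Let $t_2$ be the smallest breakpoint that is at least $\ell^*_{ij}$, and let $e_2=P_{ij}(t_2)$. Let $t_1$ be the largest breakpoint below $\ell^*_{ij}$, if there is one.

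If $t_1$ and $e_1=P_{ij}(t_1)$ exist, then $v_{e_1}<x^*_{ij}\le v_{e_2}$ and $\ell_{e_1}=t_1$. Write $x^*_{ij}$ as a convex combination of $v_{e_1}$ and $v_{e_2}$, and use the coefficients as weights. All the quantities in question are affine on $[v_{e_1},v_{e_2}]$, so they are preserved.

Otherwise, every breakpoint below $\ell^*_{ij}$ is at most $s_{ij}$. Give $e_2$ the weight $\omega=x^*_{ij}/v_{e_2}\le1$. Length and cost do not increase, by (8). The excess over $t\ge t_2$ is zero. Any other $t\in T_i$ is at most $s_{ij}$, and the excess over it is $\omega(s_{ij}-t)+p_{ij}x^*_{ij}\le\ell^*_{ij}-t$.

Since $\sum_j(\ell^*_{ij}-t)^+\le(\Lambda_i(x^*)-t)^+$, the resulting $y$ satisfies $\Psi_i(y,t)\le(\Lambda_i(x^*)-t)^+$ for all $t\in T_i$. It also satisfies $L_i(y)\le D_i$ and $c\cdot y\le\operatorname{cost}(x^*)$. □

**Theorem 3** *Let $\varepsilon\in(0,1]$ and $\beta=1+\phi+\varepsilon$, and suppose that some schedule meets all deadlines. In time polynomial in the input size and $\log(1/\varepsilon)$ we can compute a schedule $x$ with $\Lambda_i(x)\le\beta D_i$ for all $i$, such that*
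$$\frac{\operatorname{cost}(x)}{\beta}+\sum_{i\in M}\pi_i\Big(\frac{\Lambda_i(x)}{\beta}\Big)\le\operatorname{cost}(x^*)+\sum_{i\in M}\pi_i(\Lambda_i(x^*))$$
*for every schedule $x^*$ that meets all deadlines.*

*Proof* Take $\gamma=1/\lceil10/\varepsilon\rceil$, so that $\alpha\le\beta$. Let $y$ be optimal for [PLP], and choose the levels $h_i\le D_i$ by Lemma 7. Apply Lemma 8 and then Theorem 1, with $R=0$ and
$$c^0=c+\sum_{i\in M}\sum_{t\in T_i}\eta_{it}\,c^{i,t}.$$
Inequality (10) with $t=D_i$ gives $\Lambda_i(x)\le\alpha D_i$. For $t\in T_i$ it gives $(\Lambda_i(x)/\alpha-t)^+\le(h_i-t)^++c^{i,t}\cdot\mu/\alpha$. Together with (2) and (7), this yields
$$\frac{\operatorname{cost}(x)}{\alpha}+\sum_i\pi_i\Big(\frac{\Lambda_i(x)}{\alpha}\Big)\le\sum_{i,t}\eta_{it}(h_i-t)^++c^0\cdot y .$$
By (9), the right side is at most the optimal value of [PLP]. Lemma 11 and the monotonicity of the penalties complete the proof. □

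It remains open whether the factor $2+\varepsilon$, known for all monotone symmetric norms without splitting [13], can be reached for splittable jobs. This would require a stronger relaxation, and an extension of the job configuration LP of [7] to load profiles is a natural candidate.

## References

1. Azar, Y., Epstein, A.: Convex programming for scheduling unrelated parallel machines. In: STOC, pp. 331–337 (2005)
2. Azar, Y., Panigrahi, D., Vardi, O.: Approximation barriers for directed Steiner tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711 (2026)
3. Bezáková, I., Dani, V.: Allocating indivisible goods. ACM SIGecom Exch. **5**(3), 11–18 (2005)
4. Chakrabarty, D., Swamy, C.: Approximation algorithms for minimum norm and ordered optimization problems. In: STOC (2019)
5. Chakrabarty, D., Swamy, C.: Simpler and better algorithms for minimum-norm load balancing. In: ESA (2019)
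6. Chen, C.-Y.: Tight integrality gaps for malleable scheduling beyond identical machines. arXiv:2612.32992 (2026)
7. Correa, J., Marchetti-Spaccamela, A., Matuschke, J., Stougie, L., Svensson, O., Verdugo, V., Verschae, J.: Strong LP formulations for scheduling splittable jobs on unrelated machines. Math. Program. **154**, 305–328 (2015)
8. Fan, K.: Maximum properties and inequalities for the eigenvalues of completely continuous operators. Proc. Natl. Acad. Sci. USA **37**, 760–766 (1951)
9. Feng, Y., Hu, W., Li, S.: New convex programming technique for Nash social welfare and scheduling. arXiv:2604.24120 (2026)
10. Fotakis, D., Matuschke, J., Papadigenopoulos, O.: Malleable scheduling beyond identical machines. In: APPROX/RANDOM (2019)
11. Goel, A., Meyerson, A.: Simultaneous optimization via approximate majorization for concave profits or convex costs. Algorithmica **44**, 301–323 (2006)
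12. Grandoni, F., Ravi, R., Singh, M., Zenklusen, R.: New approaches to multi-objective optimization. Math. Program. **146**, 525–554 (2014)
13. Ibrahimpur, S., Swamy, C.: Minimum-norm load balancing is (almost) as easy as minimizing makespan. In: ICALP, pp. 81:1–81:20 (2021)
14. Kumar, V.S.A., Marathe, M.V., Parthasarathy, S., Srinivasan, A.: A unified approach to scheduling on unrelated parallel machines. J. ACM **56**(5) (2009)
15. Lenstra, J.K., Shmoys, D.B., Tardos, É.: Approximation algorithms for scheduling unrelated parallel machines. Math. Program. **46**, 259–271 (1990)
16. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. **62**, 461–474 (1993)
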